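# How Fast Wide Neural Networks Reach Their Infinite-Width Minimizers – Sharp Rates for the Macroscopic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiss, Teichmann and Wutte showed that the global minimizers of a deep ReLU network with $\ell^2$-regularization converge, as a set, to the minimizers of a variational problem on function space. Their theorem states no rate. We prove that at width $n$ the two sets have Hausdorff distance $O(n^{-1/2-3/(2m)})$ in the uniform norm on bounded sets, for an explicit $m$. For ReLU or linear bottlenecks, $m$ is at most the input dimension, whatever the depth and the bottleneck dimensions. We give matching lower bounds, without logarithmic factors, for a class of architectures of every depth. For one hidden layer the sharp value is $m=\min(d_{\rm in},d_{\rm out}-1)$, so the number of tasks governs the rate. We also treat the limit in which all layers are wide, and we prove the convergence in Sobolev norms that was conjectured in their paper.

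## 1 Introduction

A wide neural network (NN) trained with weight decay can have many global minimizers, which agree on the training data and differ elsewhere. To describe its generalization behavior, one therefore has to describe the whole set of minimizers.

The main theorem of Heiss, Teichmann and Wutte (2021), henceforth HTW, does this in the infinite-width limit. It has two parts. First, every sufficiently wide optimal NN minimizes a certain functional on function space. Second, every minimizer of that functional is a locally uniform limit of optimal NNs. The first part has been sharpened several times. To our knowledge the second has not. Its proof interpolates on a net of test points, and it gives an error of order $n^{-1/d_{\rm in}}$ if the constants are tracked. In a footnote, HTW conjecture that convergence also holds in $W^{1,p}$.

We show that the error decays faster than $n^{-1/2}$ in every dimension and at every depth. We determine its exact worst-case order for many architectures, and we prove the conjecture for $p<\infty$ and continuously differentiable output maps.

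### 1.1 Related Work

Representer theorems bound the width at which *some* minimizer appears. Parhi and Nowak (2022) prove one for a related regularizer. For weight decay and $N$ data points, Jacot et al. (2022) show that width $N(N+1)$ suffices. Shenouda et al. (2024) and Ongie and Parhi (2026) obtain $N^2$. These results do not bound the distance from an arbitrary infinite-width minimizer to the optimal NNs of a given width.

For one hidden layer and one output, all minimizers are finite networks (de Dios and Bruna, 2020; Del Grande et al., 2026). Our Lemma 10 adapts the dual-certificate argument for this fact to vector outputs. Kim et al. (2024) describe the optimal sets of convex reformulations, also for vector outputs.

The exponent $1/2+3/(2m)$ comes from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996), which Bach (2017) connected to NNs. The closest result is due to Siegel (2023), who obtains this rate for shallow networks on $\mathbb R^m$. Applied stack by stack, his theorem gives a rate governed by the *largest* input dimension of a stack, and the approximants need not be minimizers. We use the scheme of Matoušek and Siegel, which repeatedly reweights neurons by a partial coloring. We extend it from ridge functions to arbitrary convex functions, and this removes the dependence of the exponent on large bottlenecks.

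### 1.2 Contribution

- We give a rate for the convergence of the set of minimizers in the setting of HTW, and we prove convergence in $W^{1,p}$ (Theorem 3).
- We prove lower bounds at every depth, using training sets for which the nonconvex problem can be solved exactly (Theorem 4).
- For fully connected ReLU NNs in which all layers are wide, we obtain the rate $n^{-1/2-3/(2d_{\rm in})}$. It is sharp whenever $d_{\rm out}>d_{\rm in}$ (Theorem 5).

## 2 Setting and Notation

We write $\sigma(t)=\max(t,0)$ and $\bar z=(z,1)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the mass of a measure.

**Definition 1 (Deep stacked NN, after HTW).** Fix dimensions $d_{\rm in}=d_0,d_1,\dots,d_J=d_{\rm out}$, a Lipschitz activation $\tilde\sigma$ acting element-wise, and a Lipschitz output map $\ell^{-1}$. A *representation* of a function
$$f=\ell^{-1}\circ h_J\circ\tilde\sigma\circ h_{J-1}\circ\dots\circ\tilde\sigma\circ h_1$$
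consists of vectors $c_j\in\mathbb R^{d_j}$ and finite positive measures $\mu_j$ on $\Omega_j=S^{d_{j-1}}\times S^{d_j-1}$ such that the *stacks* are
$$h_j=c_j+h_{\mu_j},\qquad h_\mu(z):=\int w\,\sigma(\langle u,\bar z\rangle)\,d\mu(u,w).$$
Its *cost* is $\sum_j(2|\mu_j|+|c_j|^2)$, and $P(f)$ is the least cost of a representation of $f$.

A network $f_\theta$ of widths $n=(n_1,\dots,n_J)$ has stacks $c_j+\sum_{\kappa\le n_j}w_\kappa\sigma(\langle u_\kappa,\bar z\rangle)$ with unconstrained $u_\kappa,w_\kappa$. The sum of squares of all its parameters is $\|\theta\|^2$.

This $P$ is the measure form of the functional of HTW (their Appendix B).

The loss $L(f)$ is any nonnegative continuous function of $f(x_1),\dots,f(x_N)$. The main example is the *squared loss* $\sum_i(f_{k(i)}(x_i)-y_i)^2$, where sample $i$ belongs to task $k(i)$. For fixed $\lambda>0$ put
$$\mathcal S_n=\Big\{f_\theta:\theta\in\operatorname*{argmin}_{\text{widths }n}\big(L(f_\theta)+\lambda\|\theta\|^2\big)\Big\},\qquad \mathcal S_\infty=\operatorname*{argmin}_f\big(L(f)+\lambda P(f)\big).$$
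We write $\operatorname{dist}_X$ for the Hausdorff distance in the norm of $X$. If $\mathcal S_n\subseteq\mathcal S_\infty$, then
$$\operatorname{dist}_X(\mathcal S_n,\mathcal S_\infty)=\sup_{f\in\mathcal S_\infty}\inf_{g\in\mathcal S_n}\|f-g\|_X .$$

**Definition 2.** For $g:\mathbb R^m\to\mathbb R$, let $[g]$ be the infimum of $\max(\operatorname{Lip}g_1,\operatorname{Lip}g_2)$ over all decompositions $g=g_1-g_2$ into convex functions. We call $g$ *d.c.* if $[g]<\infty$.

The identity, ReLU and $\tanh$ are d.c.

## 3 Characterizing the Rate of Convergence

To stack $j$ we assign the dimension
$$m_j=\min(k_j,\ d_j-1),\qquad k_j=\begin{cases}\min(d_0,\dots,d_{j-1})&\text{if $\tilde\sigma$ is d.c.,}\\ d_{j-1}&\text{otherwise.}\end{cases}$$
We set
$$\alpha(m)=\frac12+\frac3{2m},\qquad \varepsilon_n=\sum_{j:\,m_j\ge1}n_j^{-\alpha(m_j)}.$$

**Theorem 3.** There is an $n_0$, depending only on $N$ and $d_0,\dots,d_J$, such that $\mathcal S_n\subseteq\mathcal S_\infty$ whenever $\min_jn_j\ge n_0$. For these $n$ and every closed ball $K\subset\mathbb R^{d_{\rm in}}$, the following hold with constants independent of $n$.

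(a) We have
$$\operatorname{dist}_{L^\infty(K)}(\mathcal S_n,\mathcal S_\infty)\le C\varepsilon_n. \tag{1}$$

(b) Let $1\le p<\infty$. If $\ell^{-1}$ is $C^1$, then $\operatorname{dist}_{W^{1,p}(K)}(\mathcal S_n,\mathcal S_\infty)\to0$ as $\min_jn_j\to\infty$. If $\ell^{-1}$ is $C^2$ and $\tilde\sigma$ is d.c., this distance is at most $C\varepsilon_n^{1/\max(2,p)}$.

*Proof.* See Appendix A.3. The main step is Lemma 8, and the term $d_j-1$ comes from Lemma 10. ∎

The term of (1) that belongs to the last stack cannot be improved.

**Theorem 4.** Let $\tilde\sigma$ be ReLU or the identity, let $\ell^{-1}$ be the identity, and suppose $m_J\ge1$. Let $K$ be the ball of radius $3$ about the origin. For every $\lambda>0$ there are a finite training set and $c>0$ such that, with the squared loss,
$$\operatorname{dist}_{L^\infty(K)}(\mathcal S_n,\mathcal S_\infty)\ge c\,n_J^{-\alpha(m_J)}$$
whenever $\min_j n_j$ is sufficiently large.

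*Proof.* See Appendices A.4 and A.5. ∎

We next let every hidden layer grow. Consider fully connected ReLU NNs with $D\ge2$ affine layers, followed by $\ell^{-1}$. Let $\mathcal T_n$ be the set of functions realized by minimizers of $L(f_\theta)+\lambda\|\theta\|^2$ when all hidden layers have width $n$. For $D=2J$ this is the regime of the corollary to the main theorem of HTW, with $\tilde\sigma=\sigma$.

**Theorem 5.** The sets $\mathcal T_n$ are increasing from some $n_0$ on. Let $\mathcal T_\infty$ be the locally uniform closure of $\bigcup_{n\ge n_0}\mathcal T_n$. For every closed ball $K$ there is a $C$ such that
$$\operatorname{dist}_{L^\infty(K)}(\mathcal T_n,\mathcal T_\infty)\le Cn^{-\alpha(d_{\rm in})}\qquad(n\ge n_0).$$
Suppose that $d_{\rm out}>d_{\rm in}$ and that $\ell^{-1}$ is the identity. Then for every $D$ and $\lambda$ this order is attained on the ball of radius $3$, for some finite training set with the squared loss.

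*Proof.* See Appendix A.6. ∎

**Remark 6 (Constants).** The constants depend on the architecture, $K$, $N$ and $L(\ell^{-1}(0))/\lambda$. For stacks with $m_j<k_j$, our proof gives $n_0$ and $C$ that are exponential in $N$. The theorems concern the dependence on the width for a fixed training set.

## 4 Discussion of the Role of Multiple Tasks

### 4.1 Single Stacks

For one hidden layer, Theorems 3 and 4 determine the worst-case order in all dimensions. With one task, $\varepsilon_n=0$, and we recover the known equality $\mathcal S_n=\mathcal S_\infty$ for large $n$. With $d_{\rm out}\ge2$ tasks, equality can fail at every width, and the exact order is
$$n^{-\frac12-\frac{3}{2\min(d_{\rm in},\,d_{\rm out}-1)}}.$$
For two tasks this is $n^{-2}$ in every input dimension.

The reason is that, given its activation pattern on the data, the incoming weights of an optimal neuron are a linear function of its outgoing weights. So optimal neurons range over finitely many spheres of dimension at most $d_{\rm out}-1$.

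### 4.2 Deep Stacked NNs

Let $\tilde\sigma$ be ReLU or the identity, and let all $n_j$ equal $n$. The upper bound is $n^{-\alpha(m)}$ with $m=\max_jm_j\le\min(d_0,d_1)$. It is sharp whenever $m=m_J\ge1$. At every depth, this includes

- all architectures with $d_1\le\dots\le d_J$ and $d_J\ge2$;
- all architectures with $d_{\rm out}>d_{\rm in}$ whose bottlenecks have dimension at least $d_{\rm in}$.

If $d_1=\dots=d_J=1$, then $\mathcal S_n=\mathcal S_\infty$ for large $n$.

## 5 Conclusion

We have given a rate for the set convergence of HTW, shown it to be optimal for architectures of every depth, and extended the convergence to Sobolev norms. Two questions remain open. We do not know whether (1) is sharp when $m_J<\max_jm_j$, for example for deep NNs with wide bottlenecks and one output. We also do not know the optimal exponent in Theorem 3(b).

## Appendix A. Proofs

### A.1 Differences of Convex Functions

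The quantity $[\cdot]$ is a seminorm that vanishes on constants, and $\operatorname{Lip}g\le2[g]$. Part (ii) below is a quantitative form of a theorem of Hartman (1959).

**Lemma 7.** For d.c. functions the following hold.

(i) $[\sigma\circ g]\le[g]$.

(ii) $[\psi(g^1,\dots,g^a)]\le4[\psi]\sum_i[g^i]$.

(iii) For closed balls $K\subset\operatorname{int}K'$, we have $\|\nabla g\|_{L^2(K)}^2\le C_{K,K'}[g]\,\|g\|_{L^\infty(K')}$.

*Proof.* (i) We have $\sigma(g_1-g_2)=\max(g_1,g_2)-g_2$.

(ii) First let $\psi$ be convex and $\Lambda$-Lipschitz. It is a supremum of affine functions with slopes $|\xi|\le\Lambda$. Put $g_0=\Lambda\sum_i(g^i_1+g^i_2)$. Then $\psi(g^1,\dots,g^a)+g_0$ is a supremum of convex functions of the form
$$\sum_i\big((\Lambda+\xi_i)g_1^i+(\Lambda-\xi_i)g_2^i\big)+\text{const}.$$
This gives the bound $2\Lambda\sum_i[g^i]$. A general $\psi$ is a difference of two such functions.

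(iii) By mollification we may assume that $g_1,g_2$ are smooth, convex and $\Lambda$-Lipschitz. Let $\chi\ge0$ be smooth, supported in $K'$, and equal to $1$ on $K$. We have $|\Delta g|\le\Delta g_1+\Delta g_2$ and $\int\chi\Delta g_i\le\Lambda\|\nabla\chi\|_1$. Hence
$$\int\chi|\nabla g|^2=-\int g\,\big(\langle\nabla\chi,\nabla g\rangle+\chi\Delta g\big)\le4\Lambda\|\nabla\chi\|_1\|g\|_{L^\infty(K')}.\qquad∎$$

### A.2 Sparsifying Averages of Convex Functions

We use Theorem 4 of Lovett and Meka (2015) in the following form.

> **Partial coloring.** Let $I$ be a finite set. Let $v_i\in\mathbb R^I$ be countably many vectors, with thresholds $\tau_i\ge0$ such that $\sum_ie^{-\tau_i^2/16}\le|I|/16$. Then there is $\xi\in[-1,1]^I$ with $|\langle\xi,v_i\rangle|\le\tau_i|v_i|$ for all $i$ and with at least $|I|/2$ coordinates equal to $\pm1$.

They state this for finitely many vectors and for coordinates of modulus at least $1-\delta$, with $\delta>0$ arbitrarily small. The form above follows by compactness of the cube.

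The partition in the next proof uses the map $y\mapsto y+\partial F(y)$ of Minty (1962). It is analogous to the construction of Dudley (1974) for approximating convex bodies.

**Lemma 8.** Let $\mu$ be a probability measure on a space $\Omega$, and let $\beta:\Omega\to\mathbb R^M$ be bounded and measurable. Let $m\ge1$. For $a=1,\dots,A$, let $\phi_a(\omega,y)$ be convex and $1$-Lipschitz in $y\in\mathbb R^m$, and bounded and measurable in $\omega$. If
$$n\ge128A(m+1)5^m+64(M+1),$$
then there is a probability measure $\nu$ with at most $n$ atoms such that $\int\beta\,d\nu=\int\beta\,d\mu$ and
$$\max_a\sup_{y\in[-1,1]^m}\Big|\int\phi_a(\cdot,y)\,d(\nu-\mu)\Big|\le C_{m,A}\,n^{-\alpha(m)}. \tag{2}$$

*Proof.* The mean of a bounded random vector lies in the convex hull of its range. Apply this to $\beta$ together with the values of the $\phi_a$ on a fine net of the cube. Up to an arbitrarily small error in (2), we may then assume that $\mu=\sum_{\kappa\le q}t_\kappa\delta_{\omega_\kappa}$.

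Suppose $q>n$. We will remove at least $q/8$ atoms, keep the mass and $\int\beta$ unchanged, and incur an error at most $Cq^{-\alpha(m)}$. Repeating this until at most $n$ atoms remain proves the lemma, since the errors are dominated by a geometric series.

Let $I$ index the $\lceil q/2\rceil$ lightest atoms. Then $t_\kappa\le2/q$ for $\kappa\in I$.

*Step 1: partitions.* Fix $a$ and write $\phi_\kappa=\phi_a(\omega_\kappa,\cdot)$. Choose subgradients $g_\kappa(y)\in\partial\phi_\kappa(y)$ and put $g=\sum_{\kappa\in I}t_\kappa g_\kappa$. The map $T(y)=y+g(y)$ sends $[-1,1]^m$ into $[-2,2]^m$.

A *cell of level* $l\ge0$ is a nonempty preimage in $[-1,1]^m$, under $T$, of a half-open dyadic cube of side $2^{-l}$. The cells form nested partitions, with at most $5^m2^{lm}$ cells of level $l$. For $y,y'$ in the same cell,
$$|y-y'|^2+2\langle g(y)-g(y'),y-y'\rangle\le|T(y)-T(y')|^2\le m4^{-l}. \tag{3}$$
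Both terms on the left are nonnegative. By convexity, the remainder $R_\kappa=\phi_\kappa(y)-\phi_\kappa(y')-\langle g_\kappa(y'),y-y'\rangle$ satisfies
$$0\le R_\kappa\le\langle g_\kappa(y)-g_\kappa(y'),y-y'\rangle\le2|y-y'|.$$
Together with (3), this gives
$$\sum_{\kappa\in I}t_\kappa^2R_\kappa^2\le\frac2q\cdot2|y-y'|\sum_{\kappa\in I}t_\kappa R_\kappa\le\frac{2m^{3/2}}q\,8^{-l}. \tag{4}$$

*Step 2: increments.* Put $\Phi(y)=(t_\kappa\phi_\kappa(y))_{\kappa\in I}$. For each cell $Q$, fix a point $y'\in Q$ and define the affine map
$$\Phi_Q(y)=\big(t_\kappa\phi_\kappa(y')+t_\kappa\langle g_\kappa(y'),y-y'\rangle\big)_{\kappa\in I}.$$
Let $l_0\ge0$ be maximal with $A(m+1)5^m2^{l_0m}\le q/128$. For $Q$ of level $l_0$, put $\Psi_Q=\Phi_Q$. For $Q$ of level $l>l_0$ with parent $Q'$, put $\Psi_Q=\Phi_Q-\Phi_{Q'}$. If $Q_l$ is the cell of level $l$ containing $y$, then (4) gives
$$\Phi(y)=\sum_{l\ge l_0}\Psi_{Q_l}(y),\qquad |\Psi_{Q_l}(y)|\le Cq^{-1/2}2^{-3l/2}\quad(l>l_0). \tag{5}$$

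*Step 3: coloring.* Each $\Psi_Q$ is affine, so its values span a subspace of dimension at most $m+1$. For every $a$ and every cell $Q$ of level $l\ge l_0$, take an orthonormal basis of this subspace. Give its vectors the threshold $\tau_l=4\sqrt{(m+1)(l-l_0)}$.

Add the $M+1$ vectors $(t_\kappa)_{\kappa\in I}$ and $(t_\kappa\beta_i(\omega_\kappa))_{\kappa\in I}$, with threshold $0$. The sum in the partial coloring condition is at most
$$M+1+\frac q{128}\sum_{i\ge0}2^{im}e^{-(m+1)i}\le\frac q{32}\le\frac{|I|}{16}.$$
Let $\xi$ be the resulting vector. After possibly replacing $\xi$ by $-\xi$, at least $q/8$ of its coordinates equal $-1$.

Replace $t_\kappa$ by $t_\kappa(1+\xi_\kappa)$ for $\kappa\in I$. This removes at least $q/8$ atoms and preserves the mass and $\int\beta$. Since $\tau_{l_0}=0$, (5) bounds the error at $y$ by
$$|\langle\xi,\Phi(y)\rangle|\le Cq^{-1/2}\sum_{l>l_0}\tau_l2^{-3l/2}\le Cq^{-1/2}2^{-3l_0/2}\le Cq^{-\alpha(m)}.\qquad∎$$

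**Lemma 9.** Let $\mu$ be a measure of mass at most $B$ on the pairs $(u,w)$ with $|u|,|w|\le1$. Let $\beta$ be a continuous map from these pairs to $\mathbb R^M$, and let $m\ge1$. In each case below, for $n\ge n_0$ there is a measure $\nu$ on at most $n$ points of $\operatorname{supp}\mu$ with $|\nu|=|\mu|$, with $\int\beta\,d\nu=\int\beta\,d\mu$, and with the stated bound.

(i) Let $H$ be a map on $\mathbb R^m$ whose coordinates satisfy $[H^i]\le B$. Then $|h_\nu-h_\mu|\le Cn^{-\alpha(m)}$ on $H([-B,B]^m)$.

(ii) Suppose that on $\operatorname{supp}\mu$ the vector $u$ lies in a union of $Q$ linear subspaces of dimension $m+1$. Then $|h_\nu(z)-h_\mu(z)|\le C|\bar z|\,n^{-\alpha(m)}$ for all $z$.

Here $n_0$ depends only on the dimensions, $M$ and $Q$. The constant $C$ depends in addition on $B$.

*Proof.* Write $w_a^\pm$ for the positive and negative parts of the coordinates of $w$.

(i) Write $H^i=g_1^i-g_2^i$ with convex $2B$-Lipschitz functions, and put $g_0=\sum_i(g_1^i+g_2^i)$. Since $|u|\le1$, the function
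$$\sigma(\langle u,\bar H\rangle)+g_0=\max\big(g_0,\ g_0+\langle u,\bar H\rangle\big)$$
is convex, with a bounded Lipschitz constant. After rescaling, apply Lemma 8 to the families $w_a^\pm\big(\sigma(\langle u,\bar H\rangle)+g_0\big)$, and preserve $\int w$ in addition to $\int\beta$. When the two signs are subtracted, the terms containing $g_0$ cancel.

(ii) Split the support into Borel sets $X_1,\dots,X_Q$, with $u$ in the subspace $E_r$ on $X_r$. Fix orthonormal coordinates in $E_r$. Parametrize each facet of the cube $[-1,1]^{m+1}\subset E_r$ by an affine isometry $\zeta$ defined on $[-1,1]^m$.

Apply Lemma 8 to all the families $\mathbf 1_{X_r}w_a^\pm\sigma(\langle u,\zeta(y)\rangle)$. The orthogonal projection of $\bar z$ onto $E_r$ equals $t\zeta(y)$ for some facet, some $y$ and some $0\le t\le|\bar z|$. The claim follows from the homogeneity of $\sigma$. ∎

### A.3 Proof of Theorem 3

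Call a representation *optimal* if it minimizes the loss plus $\lambda$ times the cost. Representations of bounded cost form a compact set under weak convergence of measures. Their stacks are uniformly Lipschitz, so each value $f(x)$ depends continuously on the representation, as does the cost. Hence optimal representations exist, form a compact set, and represent exactly the functions in $\mathcal S_\infty$. Their cost is at most $L(\ell^{-1}(0))/\lambda$.

A neuron $(u,w)$ corresponds to an atom of mass $|u||w|\le(|u|^2+|w|^2)/2$, so $P(f_\theta)\le\|\theta\|^2$. Conversely, an atom $t\delta_{(u,w)}$ is realized at equal cost by the neuron $(\sqrt t\,u,\sqrt t\,w)$. As in HTW, we conclude:

> $(\ast)$ If an optimal representation has at most $n_j$ atoms in stack $j$ for each $j$, then its function lies in $\mathcal S_n$, and $\mathcal S_n\subseteq\mathcal S_\infty$.

**Lemma 10.** For each optimal representation and each $j$, there are at most $3^N$ linear maps $\mathbb R^{d_j}\to\mathbb R^{d_{j-1}+1}$ such that, for every $(u,w)\in\operatorname{supp}\mu_j$, one of them sends $w$ to $u$.

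*Proof.* Let $z_i$ be the input of stack $j$ at $x_i$, and put
$$\beta(u,w)=\big(w\,\sigma(\langle u,\bar z_i\rangle)\big)_{i\le N}. \tag{6}$$
The convex hull of $\beta(\Omega_j)$ is compact and symmetric, so it is the unit ball of a norm on its span. The vector $\int\beta\,d\mu_j$ has norm exactly $|\mu_j|$. Otherwise a lighter measure would give the same values on the data.

Take a norming functional $(a_i)_{i\le N}$ for this vector, and put $\Lambda(u)=\sum_ia_i\sigma(\langle u,\bar z_i\rangle)$. Then $\langle w,\Lambda(u)\rangle\le1$ on $\Omega_j$, with equality on $\operatorname{supp}\mu_j$. Hence $|\Lambda(u)|\le|u|$ for all $u$, and $\Lambda(u)=w$ on the support.

Partition $\mathbb R^{d_{j-1}+1}$ according to the signs in $\{-,0,+\}$ of the numbers $\langle u,\bar z_i\rangle$. Each of the at most $3^N$ parts $F$ is relatively open in its span. On $F$, the map $\Lambda$ agrees with a linear map $A_F:\operatorname{span}F\to\mathbb R^{d_j}$.

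If $(u,w)\in\operatorname{supp}\mu_j$ and $u\in F$, then $u$ is a local minimizer of $|u|^2-|A_Fu|^2$ on $\operatorname{span}F$. Therefore $u=A_F^*A_Fu=A_F^*w$. ∎

*Proof of Theorem 3(a).* Fix an optimal representation of $f\in\mathcal S_\infty$. Let $H_{j-1}(x)$ be the input of stack $j$, so that $H_0(x)=x$. The bound on the cost makes the sets $H_{j-1}(K)$ bounded, uniformly in $f$. We replace each $\mu_j$ by a measure $\nu_j$ with at most $n_j$ atoms, preserving the mass and the integral of (6).

- If $m_j=0$, then $d_j=1$. By Lemma 10, $\mu_j$ has at most $2\cdot3^N$ atoms, and we keep it.
- If $1\le m_j<k_j$, then $m_j=d_j-1$. By Lemma 10, Lemma 9(ii) applies with $Q=3^N$, after enlarging the subspaces if necessary.
- If $m_j=k_j$, choose $i<j$ with $d_i=k_j$, taking $i=j-1$ if $\tilde\sigma$ is not d.c. Write $H_{j-1}=H\circ H_i$, where $H$ is the composition of the intermediate stacks and activations. Each coordinate of a stack has seminorm $[\cdot]$ at most its mass. So Lemma 7(ii) bounds the seminorms of the coordinates of $H$, and Lemma 9(i) applies.

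Thus $\sup_{H_{j-1}(K)}|h_{\nu_j}-h_{\mu_j}|\le C\varepsilon_n$ for all $j$. By induction on $j$, the new stacks have the same inputs and outputs on the training data as the old ones. The cost is also unchanged, so $(\ast)$ applies.

Mark the new maps by tildes. On $K$,
$$|\tilde h_j(\tilde H_{j-1})-h_j(H_{j-1})|\le|\mu_j|\,|\tilde H_{j-1}-H_{j-1}|+C\varepsilon_n. \tag{7}$$
Since $\tilde\sigma$ and $\ell^{-1}$ are Lipschitz, induction gives (1). ∎

*Proof of Theorem 3(b).* Suppose first that $\tilde\sigma$ is d.c. and $\ell^{-1}$ is $C^2$. Carry out the construction above on a larger ball. Let $g$ be a coordinate of the difference of the two networks before $\ell^{-1}$ is applied. Then $|g|\le C\varepsilon_n$ on that ball, and $[g]\le C$ by Lemma 7(ii).

Lemma 7(iii) gives $\|\nabla g\|_{L^2(K)}^2\le C\varepsilon_n$. As $|\nabla g|\le C$, we get $\|\nabla g\|_{L^p(K)}\le C\varepsilon_n^{1/\max(2,p)}$. The chain rule for $\ell^{-1}$ gives the stated rate.

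For the general case, let $X=W^{1,p}(K)\cap C(K)$. Composition with a Lipschitz function $\mathbb R\to\mathbb R$ is continuous on $W^{1,p}(K)$ for $1\le p<\infty$ (Marcus and Mizel, 1979), and hence on $X$.

Take a weakly convergent sequence of optimal representations, and assume inductively that the inputs $H$ of stack $j$ converge in $X$. Then $w\sigma(\langle u,\bar H\rangle)$ converges in $X$, uniformly on the compact set $\Omega_j$, to a continuous $X$-valued function of $(u,w)$. Integrals of such a function against weakly convergent measures converge in norm, as a partition of unity shows. So the outputs of stack $j$ converge in $X$. This convergence is preserved by $\tilde\sigma$ and by a $C^1$ map $\ell^{-1}$.

Hence the restriction of $\mathcal S_\infty$ to $K$ is compact in $X$. On this set the identity is therefore uniformly continuous from the uniform norm to the $W^{1,p}$ norm. The claim follows from (a). ∎

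### A.4 A Training Set with Explicit Minimizers

In Appendices A.4 and A.5, a network has $D\ge2$ affine layers of arbitrary finite widths:
$$z_0=x,\qquad z_l=\sigma_l(W_lz_{l-1}+b_l),\qquad f_\theta=z_D .$$
Each $\sigma_l$ is ReLU or the identity, $\sigma_{D-1}$ is ReLU, and $\sigma_D$ is the identity. In a *linear network*, every $\sigma_l$ is replaced by the identity.

Fix $k$ with $1\le k\le d_{\rm in}$ and $k<d_{\rm out}$. Identify $\mathbb R^k$ with the first $k$ coordinates of the input and output spaces, and let $e$ be the $(k+1)$st output basis vector. Fix $s>0$ so small that
$$R:=1+(Dk+2)s^2<65/64,$$
and put $f^*(x)=s^Dx+(1+s^2)e$ for $x\in\mathbb R^k$.

Let $\Sigma\subset[0,\infty)^k$ be the regular simplex with edge length $1/(2k)$ and the following vertices: $p_0=0$, and $p_i$ is a positive multiple of $e_i+t(1,\dots,1)$, where $t>0$ solves $2t+kt^2=1$. The cone $\mathcal C$ generated by $\Sigma$ has $(1,\dots,1)$ in its interior.

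**Reference networks.** Suppose that vectors $u_\kappa\in\mathbb R^{k+1}$ satisfy
$$\sum_\kappa u_\kappa u_\kappa^\top=s^2I,\qquad\langle u_\kappa,(s^{D-2}x,1)\rangle\ge0\quad\text{for all }x\in\Sigma. \tag{8}$$
Let each of the first $D-2$ layers multiply the first $k$ coordinates by $s$, with all other weights and biases zero. Use $u_\kappa$ as both the incoming and the outgoing vector of neuron $\kappa$ in the last hidden layer, and set $b_D=e$. On $\mathcal C$, this *reference network* computes
$$e+\sum_\kappa u_\kappa\,\sigma\big(\langle u_\kappa,(s^{D-2}x,1)\rangle\big).$$
It equals $f^*$ on $\Sigma$ and has $\|\theta\|^2=R$.

Let $o_0,\dots,o_k$ be an orthonormal basis of $\mathbb R^{k+1}$ whose last coordinates all equal $(k+1)^{-1/2}$. These vectors satisfy the inequality in (8) strictly. By continuity, we obtain:

> $(\ast\ast)$ Suppose a family satisfies the inequality in (8), and $E=\sum u_\kappa u_\kappa^\top$ is sufficiently small. Then adding the $k+1$ vectors $(s^2I-E)^{1/2}o_i$ gives a family satisfying (8).

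We now construct data for which all reference networks are optimal. For an injective affine map $F(x)=Ax+a$ on $\mathbb R^k$, put
$$\delta(F)=\operatorname{dist}(a,\operatorname{ran}A),\qquad\Gamma(F)=Dk\det(A^\top A)^{1/(Dk)}+2\delta(F)-1.$$
The function $\Gamma$ is smooth near $f^*$, and $\Gamma(f^*)=R$.

**Lemma 11.** Let a linear network with $\|\theta\|^2\le65/64$ restrict on $\mathbb R^k$ to an injective map $F$ with $\delta(F)\ge1$. Then $\|\theta\|^2\ge\Gamma(F)$.

If $F\to f^*$ and $\|\theta\|^2\to R$ along a sequence of such networks, of any widths, then
$$\limsup\|W_l\|_{\rm op}\le s\quad(l\le D),\qquad |b_l|\to0\quad(l\le D-2). \tag{9}$$

*Proof.* The spaces $E_l=W_l\cdots W_1\mathbb R^k$ have dimension $k$. With respect to the splittings $E_l\oplus E_l^\perp$, write
$$W_l=\begin{pmatrix}V_l&Z_l\\0&Y_l\end{pmatrix}.$$
The $Dk$ squared singular values of $V_1,\dots,V_D$ have product $\det(A^\top A)$. The inequality of arithmetic and geometric means gives
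$$\sum_l\|V_l\|_F^2\ge Dk\det(A^\top A)^{1/(Dk)}. \tag{10}$$

Put $\omega_l=\|Y_l\|_F$, $\beta_l=|b_l|$ and $\delta_l=\operatorname{dist}(z_l(0),E_l)$. Then $\delta_0=0$, $\delta_D=\delta(F)$, and $\delta_l\le\omega_l\delta_{l-1}+\beta_l$. Put also
$$T_l=\sum_{i\le l}(\omega_i^2+\beta_i^2),\qquad U_l=T_{l-1}+\omega_l^2 .$$
Cauchy–Schwarz gives $\delta_l^2\le(T_l-T_{l-1})(1+\delta_{l-1}^2)$, and so $1+\delta_l^2\le\exp T_l$. For $l\ge2$ it follows that
$$\omega_l\delta_{l-1}\le\omega_l\sqrt{T_{l-1}-T_{l-2}}\,\exp(T_{l-2}/2)\le\tfrac12(U_l-T_{l-2})\exp(T_{l-2}/2)\le\tfrac12U_l .$$
The last step holds because $t\mapsto(U-t)\exp(t/2)$ is nonincreasing on $[0,U]$ when $U\le2$. For $l=1$, the bound $\omega_l\delta_{l-1}\le U_l/2$ is trivial.

Taking $l=D$ gives $1\le\beta_D+U_D/2$, so $T_D=\beta_D^2+U_D\ge1+U_D^2/4$. Hence $U_D\le1/4$ and $\omega_D\le1/2$. Taking $l=D-1$ now gives $\delta_D\le\beta_D+\omega_D\beta_{D-1}+U_{D-1}/4$. Since $T_D=\beta_D^2+\omega_D^2+\beta_{D-1}^2+U_{D-1}$, we obtain
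$$T_D\ge2\delta_D-1+(\beta_D-1)^2+(\omega_D-\beta_{D-1})^2+U_{D-1}/2. \tag{11}$$
We have $\|\theta\|^2=\sum_l\|V_l\|_F^2+\sum_l\|Z_l\|_F^2+T_D$. So (10) and (11) prove the first claim.

Along the sequence, all the slack terms tend to zero. By (10), all singular values of the $V_l$ tend to $s$. Moreover, $Z_l$, $U_{D-1}$, $\beta_D-1$ and $\omega_D-\beta_{D-1}$ tend to zero. As $T_D\to1+2s^2$, we get $\omega_D\to s$. This proves (9). ∎

The next lemma reduces nearly optimal ReLU networks exactly to linear ones. Its proof compares a network with its linearization at a point, an idea used by Jacot (2023). It then uses the classical fact that taking positive parts decreases a Dirichlet form.

**Lemma 12.** There is $\eta>0$, independent of the widths, with the following property. Suppose $\|\theta\|^2\le R+\eta$ and $|f_\theta-f^*|\le\eta$ on $\Sigma$. Then some linear network $\theta^+$ agrees with $f_\theta$ at $p_0,\dots,p_k$ and satisfies $\|\theta^+\|\le\|\theta\|$. If equality holds, then $\theta^+=\theta$, and all ReLU preactivations are nonnegative at the vertices.

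*Proof.* Consider the Gram matrices $G_l=(\langle\bar z_l(p_i),\bar z_l(p_{i'})\rangle)_{i,i'}$ for $0\le l\le D-2$. We claim that for small $\eta$ they are invertible, and that the off-diagonal entries of $G_l^{-1}$ are negative. It suffices to prove this eventually along any sequence of networks with $\eta\to0$.

By Lemma 7(i) and Cauchy–Schwarz, each coordinate of $f_\theta|_{\mathbb R^k}$ has seminorm $[\cdot]$ at most $\sqrt k\prod_l\|W_l\|_F$. By Lemma 7(iii), $\nabla f_\theta\to\nabla f^*$ in $L^2$ on a ball inside $\Sigma$.

The preactivations are piecewise affine. So near almost every point of $\mathbb R^k$, each has a constant sign in $\{-,0,+\}$. For each network, choose such a point $x\in\Sigma$, in such a way that $\nabla f_\theta(x)\to\nabla f^*$.

Set to zero the incoming weights and biases of all ReLU neurons whose preactivation at $x$ is not positive. Regard the result as a linear network $\theta'$. It agrees with $f_\theta$ near $x$ in $\mathbb R^k$, so its affine map $F$ tends to $f^*$. By Lemma 11,
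$$R-o(1)\le\Gamma(F)\le\|\theta'\|^2=\|\theta\|^2-\|\theta-\theta'\|^2 .$$
Hence $\|\theta'\|^2\to R$ and $\|\theta-\theta'\|\to0$. So (9) holds for $\theta'$, and therefore for $\theta$.

It follows that $|z_l(0)|\to0$ for $l\le D-2$. The first $l$ layers have Lipschitz constant at most $s^l+o(1)$, and the remaining layers at most $s^{D-l}+o(1)$. Since $f^*$ multiplies distances by $s^D$, we get
$$|z_l(p_i)-z_l(p_{i'})|\to s^l|p_i-p_{i'}|.$$
Thus $G_l$ tends to the invertible matrix $G_l^*=(1+s^{2l}\langle p_i,p_{i'}\rangle)_{i,i'}$.

The number $\phi^\top(G_l^*)^{-1}\phi$ is the squared norm of the coefficients of the affine function with values $\phi_i$ at the points $s^lp_i$. The edges of a regular simplex form a tight frame, so this number equals
$$\phi_0^2+\frac2{(k+1)s^{2l}|p_1|^2}\sum_{i<i'}(\phi_i-\phi_{i'})^2 .$$
This form has negative off-diagonal entries, which proves the claim.

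Now consider a ReLU neuron in layer $l+1$, with incoming vector $u$ (including the bias) and preactivations $\phi\in\mathbb R^{k+1}$ at the vertices. The unique shortest vector that produces these preactivations has squared norm $\mathcal E(\phi)=\phi^\top G_l^{-1}\phi$. The positive and negative parts $\phi^\pm$ have disjoint supports, so the claim gives
$$|u|^2\ge\mathcal E(\phi)\ge\mathcal E(\phi^+)+\mathcal E(\phi^-).$$
Replace $u$ by the shortest vector that produces $\phi^+$, and remove the ReLU. Doing this for all ReLU neurons preserves every $z_l(p_i)$ and defines $\theta^+$. Equality of the norms forces $\phi^-=0$ and leaves each $u$ unchanged. ∎

**Lemma 13.** For every $\lambda>0$ there is a finite training set with the following property. Let the last hidden layer have width at least $k+1$, and the other hidden layers width at least $k$. Then, for the squared loss:

(i) every reference network of these widths is a global minimizer;

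(ii) every global minimizer has $\|\theta\|^2=R$, and its map $z_{D-2}$ is linear on $\mathcal C$.

*Proof.* For an affine map $F$, put $r_i=F(p_i)-f^*(p_i)$. Decrease $\eta$ so that $R+\eta\le65/64$, and so that every $F$ with $\max_i|r_i|\le\eta$ is injective, has $\delta(F)\ge1$, and satisfies
$$\Gamma(F)\ge R+\sum_i\langle\gamma_i,r_i\rangle-C_0\sum_i|r_i|^2. \tag{12}$$
The vectors $\gamma_i$ and the constant $C_0$ come from Taylor's theorem at $f^*$.

Let $X$ be a fine finite net of $\Sigma$, and let $M>\lambda C_0$ be a large integer. The training set contains

- $M$ copies of each vertex $p_i$, with label $f^*(p_i)+\frac\lambda{2M}\gamma_i$;
- $M$ copies of each $x\in X$, with label $f^*(x)$.

Here a vector label stands for $d_{\rm out}$ samples, one for each task. Every reference network has objective value
$$\mathcal O^*=\lambda R+\frac{\lambda^2}{4M}\sum_i|\gamma_i|^2 .$$

Let $\theta$ have objective value $\mathcal O(\theta)\le\mathcal O^*$. Then $\|\theta\|^2\le\mathcal O^*/\lambda$, and $|f_\theta-f^*|^2\le\mathcal O^*/M$ on $X$. For large $M$, the map $f_\theta$ is $2^D$-Lipschitz. So we can fix $X$ and $M$, independently of the widths, such that Lemma 12 applies to every such $\theta$.

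Let $F$ be the affine map of $\theta^+$. By Lemma 11, $\Gamma(F)\le\|\theta^+\|^2\le\|\theta\|^2$. Drop the loss on $X$, expand the remaining squares, and use (12):
$$\begin{aligned}0\ge\mathcal O(\theta)-\mathcal O^*&\ge M\sum_i|r_i|^2+\lambda\Big(\|\theta\|^2-R-\sum_i\langle\gamma_i,r_i\rangle\Big)\\&\ge(M-\lambda C_0)\sum_i|r_i|^2+\lambda\big(\|\theta\|^2-\Gamma(F)\big)\ge0.\end{aligned}$$
Thus $\mathcal O^*$ is the minimum, which proves (i).

Moreover, $F=f^*$ and $\|\theta\|^2=\|\theta^+\|^2=R$. By Lemma 12, $\theta=\theta^+$, and all ReLU preactivations are nonnegative at the vertices. Applying (9) to the constant sequence gives $b_l=0$ for $l\le D-2$. By induction on $l\le D-2$, the preactivations of layer $l$ are linear on $\mathcal C$. For ReLU neurons they are nonnegative on its generators, and hence on all of $\mathcal C$. This proves (ii). ∎

### A.5 Proof of Theorem 4

The test functions in the next lemma are localized ridgelets in the sense of Candès (1999).

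**Lemma 14.** For the training set of Lemma 13 there is $c>0$ with the following property. For every $n\ge k+1$ there is a reference network $f$ such that
$$\sup_{|x|\le3}|f(x)-g(x)|\ge cn^{-\alpha(k)}$$
for every global minimizer $g$ as in Lemma 13 whose last hidden layer has width $n$.

*Proof.* Use orthonormal coordinates $x=(y,t)\in\mathbb R^{k-1}\times\mathbb R$, with the $t$-axis along $(1,\dots,1)$. For $k=1$ the variable $y$ is absent. Fix $0<r<1/4$ such that
$$Z=\{|y|\le r,\ |t-2|\le3r\}\subset\mathcal C .$$
This set lies in the ball of radius $3$. For $\xi=(a,b)\in\mathbb R^{k-1}\times\mathbb R$, put $A_\xi(x)=\langle a,y\rangle+b-t$.

*Step 1: the network $f$.* Let $\Xi$ be the set of points of $\rho\mathbb Z^k$ within distance $r$ of $(0,2)$. Take $\rho=c_1n^{-1/k}$, with $c_1<r$ so small that $2n+k+1\le|\Xi|\le Cn$. For $\xi\in\Xi$, the function $A_\xi$ is positive on $\Sigma$. Define $u_\xi$ by
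$$\langle u_\xi,(s^{D-2}x,1)\rangle=\sqrt{\gamma/n}\,A_\xi(x).$$
For a small $\gamma>0$ independent of $n$, $(\ast\ast)$ completes this family to a reference network $f$.

By Lemma 13(ii), the function $\langle e,g\rangle$ equals on $\mathcal C$ a constant plus $n$ terms $c_\kappa\sigma(\langle v_\kappa,x\rangle+b_\kappa)$. These satisfy $\sum_\kappa|c_\kappa||v_\kappa|\le\prod_l\|W_l\|_F\le2^D$. Each such term either does not depend on $t$, or is a multiple of some $\sigma(A_{\xi'})$ plus an affine function. So on $Z$,
$$\langle e,f-g\rangle=\sum_{\xi=(a,b)\in\Xi}\frac{\gamma b}n\sigma(A_\xi)+\sum_{\xi'\in\Xi'}c_{\xi'}\sigma(A_{\xi'})+(\text{a function affine in }t). \tag{13}$$
Here $|\Xi'|\le n+k+1$, and the absolute values of all the coefficients have sum at most $C$. We can therefore choose a set $\Xi_0\subset\Xi$ of $n$ points, each at distance at least $\rho/2$ from $\Xi'$.

*Step 2: test functions.* Take a smooth $\chi(y)$ supported in $\{|y|\le r\}$ with integral $1$; for $k=1$ put $\chi=1$. Take $\Theta\in C_c^\infty(-1,1)$ with $\Theta^{(k+1)}(0)=1$. For $0<\tau\le\rho$ and $\xi\in\Xi$, put
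$$\psi_\xi(x)=\chi(y)\,\Theta^{(k+3)}\big(A_\xi(x)/\tau\big).$$
This function is supported in $Z$, and it annihilates functions that are affine in $t$. Integrating in $t$ first gives
$$\int\psi_\xi\,\sigma(A_{\xi'})=\tau^2\mathcal K_1\Big(\frac{\xi-\xi'}\tau\Big),\qquad\int\psi_\xi\psi_{\xi'}=\tau\,\mathcal K_2\Big(\frac{\xi'-\xi}\tau\Big).$$
The kernels are
$$\mathcal K_i(a,b)=\int\chi(y)^i\,\Theta_i^{(k+1)}(\langle a,y\rangle+b)\,dy,$$
where $\Theta_1=\Theta$ and $\Theta_2(v)=\int\Theta^{(k+3)}(t)\,\Theta''(t+v)\,dt$.

We have $\mathcal K_1(0)=1$. Both kernels are bounded, and they vanish when $|b|>2+|a|$. Integrating by parts $k+1$ times in the direction of $a$ bounds them by $C|a|^{-k-1}$. Hence $|\mathcal K_i(\xi)|\le C(1+|\xi|)^{-k-1}$. For every $\xi'\in\mathbb R^k$, it follows that
$$\sum_{\xi\in\rho\mathbb Z^k,\ |\xi-\xi'|\ge\rho/2}\Big|\mathcal K_i\Big(\pm\frac{\xi-\xi'}\tau\Big)\Big|\le C(\tau/\rho)^{k+1}. \tag{14}$$

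*Step 3: conclusion.* Put $\psi=\sum_{\xi\in\Xi_0}\psi_\xi$. By (14), $\|\psi\|_2^2\le Cn\tau$. Now pair $\psi$ with (13). The $n$ diagonal terms contribute at least $\gamma\tau^2$, and (14) bounds all the others. Thus
$$\int\psi\,\langle e,f-g\rangle\ge\tau^2\big(\gamma-C(\tau/\rho)^{k+1}\big).$$
Choose $\tau=c_2\rho$, with $c_2$ so small that the right side is at least $\gamma\tau^2/2$. Cauchy–Schwarz gives
$$\|f-g\|_{L^2(Z)}\ge c\,\tau^{3/2}n^{-1/2}\ge c'n^{-\alpha(k)}.$$
Since $Z$ is fixed, the lemma follows. ∎

*Proof of Theorem 4.* A stacked NN is a network as in Appendix A.4 with $D=2J$, and its last hidden layer has width $n_J$. Take $k=m_J$, so that all bottlenecks have dimension at least $k$. By Lemma 13(i), each reference network lies in $\mathcal S_{n'}$ for all large $n'$. By Theorem 3, it therefore lies in $\mathcal S_\infty$. Now apply Lemma 14 with $n=n_J$. ∎

### A.6 Proof of Theorem 5

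Let $\theta$ be a minimizer of width $n'\ge n$. Then $\|\theta\|^2\le B:=L(\ell^{-1}(0))/\lambda$. As in Jacot et al. (2022), we use the fact that optimal weights act only on the span of the training activations.

For $1\le l<D$, let the at most $N$ columns of $O_l$ be an orthonormal basis of $\operatorname{span}\{z_l(x_i):i\le N\}$. Put $O_0=I$. Minimality forces $W_{l+1}=W_{l+1}O_lO_l^\top$.

Put $H_l=O_l^\top z_l$. Let $u_\kappa$ be the rows of $(W_lO_{l-1},b_l)$, and let $w_\kappa$ be the rows of $O_l$. Then
$$H_l=\sum_\kappa w_\kappa\sigma(\langle u_\kappa,\bar H_{l-1}\rangle),\qquad\sum_\kappa w_\kappa w_\kappa^\top=I,\qquad\sum_\kappa|u_\kappa|^2=\|W_l\|_F^2+|b_l|^2 .$$
Normalize each nonzero pair $(u_\kappa,w_\kappa)$ to a unit vector, and give it the mass $|u_\kappa|^2+|w_\kappa|^2$. This defines a measure $\mu_l$ of mass at most $B+N$ with $H_l=h_{\mu_l}\circ H_{l-1}$.

The dimensions and masses of these stacks are bounded independently of $n'$. By Lemma 7(ii), so are the seminorms of the coordinates of $H_{l-1}$. Apply Lemma 9(i) with $m=d_{\rm in}$ and $H=H_{l-1}$, preserving the integrals of (6), of $ww^\top$ and of $|u|^2$. For $n\ge n_0$, with $n_0$ independent of $n'$, this gives at most $n$ atoms $t\delta_{(u,w)}$ in each layer.

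Let $\tilde O_l$ have the rows $\sqrt t\,w$, and let $(\tilde V_l,\tilde b_l)$ have the rows $\sqrt t\,u$. Define
$$\tilde W_l=\tilde V_l\tilde O_{l-1}^\top\quad(l<D),\qquad\tilde W_D=W_DO_{D-1}\tilde O_{D-1}^\top,\qquad\tilde b_D=b_D,$$
with $\tilde O_0=I$. Since $\tilde O_l^\top\tilde O_l=I$, this network of width $n$ has the same norm as $\theta$. It also has the same values on the training data. The argument of (7) gives
$$\|f_{\tilde\theta}-f_\theta\|_{L^\infty(K)}\le Cn^{-\alpha(d_{\rm in})},$$
with $C$ independent of $n'$ and $\theta$.

Thus the minimal values at widths $n$ and $n'$ agree. Hence $f_{\tilde\theta}\in\mathcal T_n\subseteq\mathcal T_{n'}$, and the bound passes to the closure $\mathcal T_\infty$. The lower bound follows from Lemmas 13 and 14 with $k=d_{\rm in}$. ∎
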